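# A causal sparse Green's function formalism for dissipative resonant cables on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wybo et al. (2015) showed that a cable equation on a tree, with inputs at $n$ well chosen points, can be written exactly with $O(n)$ convolution kernels. We remove the restrictions on the graph and on the points, at the price of a relative error $\varepsilon$. We assume that the axial conductance does not depend on frequency, and that the real part of the membrane admittance is bounded below by the leak of a stable resistor network. Then $O(\varepsilon^{-2}n\log^2 n)$ causal, stable kernels suffice at all frequencies simultaneously. The constant is absolute, so the size of the graph and the number and sharpness of the resonances play no role. One sparsity pattern serves all membranes that obey the same lower bound. Without causality, $O(\varepsilon^{-2}n)$ kernels suffice. For small $\varepsilon$ and large $n$, order $\varepsilon^{-2}n$ is necessary in the worst case, even with auxiliary unknowns. The upper bounds are existence results and require new kernels: rescaling a subset of the exact couplings can take order $n^2$.

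## 1 Introduction

When a linear cable receives currents at $n$ points, the voltages there are determined by the $n^2$ entries of its Green's function (GF). This allows a neuron to be simulated without dividing it into compartments (Wybo et al., 2013). Wybo et al. (2015) rewrote the GF formalism as

$$V_i=f_i*I_i+\sum_{j\ne i}h_{ij}*V_j,\qquad i=1,\dots,n,\tag{1}$$

and proved that on a tree $h_{ij}$ vanishes unless $i$ and $j$ are nearest neighbors. If $\mathcal N_q$ are the maximal sets of mutual nearest neighbors, this sparse Green's function (SGF) formalism has

$$M=n+\sum_q|\mathcal N_q|\,(|\mathcal N_q|-1)\tag{2}$$

kernels, a number between $3n-2$ and $n^2$. On a tree, large sets can be split by adding branch points as extra locations (Wybo et al., 2015, 2021). That remedy loses its force when resonant dendrites are joined by gap junctions, as in Timofeeva et al. (2013). The graph can then have cycles, and the number of relevant branch points is not controlled by $n$.

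Passing from the cable to (1) is a form of Kron reduction (Dörfler and Bullo, 2013). At one fixed frequency, the reduced matrix can be approximated with $O(n/\varepsilon^2)$ couplings by spectral sparsification (Batson et al., 2012; de Carli Silva et al., 2016). Both the chosen couplings and their weights then depend on the frequency, so this does not yield a sparse system of convolutions. For resistor–capacitor networks with many ports there are sparse reductions based on moment matching (Oyaro and Triverio, 2016; Xu et al., 2026), but such networks have no resonances. We know of no earlier subquadratic bound that is uniform over graphs, frequencies and resonant membranes.

Here we prove such a bound, for frequency-independent axial conductances and for membranes that are dissipative in the sense of (4) below. First, we bound every coupling by the corresponding coupling of a resistor network. Second, we use that network to select pairs of locations that can imitate every system obeying these bounds. Third, we show that the imitation can be made causal while its error grows only by a factor $O(\log n)$, whatever the order of the equation. This gives relative error $\varepsilon$ with $O(\varepsilon^{-2}n\log^2n)$ kernels.

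We then bound the voltage error for conductance-based synapses. Finally, we show that in the worst case the kernel count cannot be improved by more than the factor $\log^2n$ when $\varepsilon$ is small and $n$ is large.

### The system of equations

Let $\Gamma$ be a finite metric graph, and let $\mathcal P=\{x_1,\dots,x_n\}$ be any $n\ge2$ distinct points on it. We use the Laplace variable $s\in\mathbb C_+=\{\operatorname{Re}s>0\}$. Let $H^1(\Gamma)$ be the space of continuous functions with square integrable derivative. The weak form of the cable equation is

$$q_s(V,v):=\int_\Gamma\kappa V'v'\,dx+\int_\Gamma\eta(x,s)Vv\,d\mu=\sum_iI_i(s)v(x_i)\qquad\text{for all }v\in H^1(\Gamma).\tag{3}$$

We make three assumptions.

*(i)* The axial conductance $\kappa(x)$ is measurable and lies between two positive constants. The membrane area $\mu$ is a finite measure. Atoms of $\mu$ describe lumped somata, and edges without mass describe gap junctions.

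*(ii)* The membrane admittance $\eta(x,s)$ is measurable in $x$, analytic in $s$, real for real $s$, and bounded when $s$ ranges over a compact subset of $\mathbb C_+$.

*(iii)* A *reference leak* is a bounded measurable real function $\eta_0(x)$ for which the form $q^0$, obtained by putting $\eta=\eta_0$ in (3), is coercive on $H^1(\Gamma)$. The membrane is *dissipative* with respect to such a leak, meaning that

$$\operatorname{Re}\eta(x,s)\ge\eta_0(x)\qquad\text{for all }x\in\Gamma,\ s\in\mathbb C_+.\tag{4}$$

For example, a quasi-active membrane has $\eta=c_ms+g_m+\sum_k\nu_k/(1+\tau_ks)$, with $c_m,\tau_k\ge0$ and with all parameters depending on $x$. It satisfies (4) for $\eta_0=g_m-\sum_{\nu_k<0}|\nu_k|$. Restorative channels ($\nu_k>0$) are therefore unrestricted, and regenerative ones are allowed as long as $q^0$ stays coercive.

For $\zeta\in\mathbb C^n$, the Lax–Milgram theorem gives a unique $u_\zeta$ that equals $\zeta$ on $\mathcal P$ and satisfies $q_s(u_\zeta,v)=0$ whenever $v|_{\mathcal P}=0$. The identity

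$$q_s(u_\zeta,v)=(v|_{\mathcal P})^TY(s)\zeta$$

defines the admittance matrix $Y(s)$, which is complex symmetric and analytic. The GF matrix is $G=(g_{ij})=Y^{-1}$, and the kernels in (1) are

$$f_i=1/Y_{ii},\qquad h_{ij}=-Y_{ij}/Y_{ii}.\tag{5}$$

## 2 Methods

### A sparse and causal reformulation on arbitrary graphs

**Notation 1.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm and $\mathbb I$ for the identity matrix. The letters $C,c$ denote positive absolute constants whose values may change.

**Notation 2.** $Y^0$ is the admittance matrix of $q^0$, and $R(s)=\operatorname{Re}Y(s)$. For a pair $e=\{i,j\}$ with $i\ne j$, the *couplings* are $y_e=-Y_{ij}$ and $y_e^0=-Y^0_{ij}$.

**Definition 1.** Two points of $\mathcal P$ are *nearest neighbors* if some path joins them without meeting a third point of $\mathcal P$.

On a tree this agrees with the definition of Wybo et al. (2015).

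**Definition 2.** Let $\mathcal F$ be a set of pairs. A *model on $\mathcal F$* is a complex symmetric matrix function $\tilde Y(s)$ whose off-diagonal entries vanish outside $\mathcal F$. It has *accuracy $\varepsilon$* if

$$\big\|R(s)^{-1/2}\big(\tilde Y(s)-Y(s)\big)R(s)^{-1/2}\big\|\le\varepsilon\qquad\text{for all }s\in\mathbb C_+.\tag{6}$$

Its kernels are given by (5) with $\tilde Y$ in place of $Y$, so there are at most $n+2|\mathcal F|$ of them. The model is *causal* if these kernels and $\tilde G=\tilde Y^{-1}$ are bounded and analytic on $\mathbb C_+$, and real for real $s$.

The kernels of a causal model thus act as causal, bounded, time-invariant operators on $L^2(0,\infty)$.

The first lemma contains all that we use about the cable.

**Lemma 1. Domination.** *For every pair $e$ and every $s\in\mathbb C_+$:*

*a) $|y_e(s)|\le y_e^0$, and $y^0_e=0$ unless $e$ is a pair of nearest neighbors;*

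*b) $R(s)\succeq Y^0\succ0$;*

*c) there are vectors $b_e\in\mathbb R^n$, depending only on $Y^0$, such that $b_e$ is supported on $e$, its two nonzero entries have product $-1$, and $\sum_ey_e^0b_eb_e^T\preceq Y^0$.*

*Proof.* This is proved in appendix §A. ∎

**Notation 3.** In the next two lemmas, $(v_e)_{e\in\mathcal E}$ is a finite family in $\mathbb R^n$, $B_e=v_ev_e^T$, and $\sum_eB_e\preceq\mathbb I$. For a matrix $X$ we put $X_e=v_e^TXv_e=\operatorname{tr}(B_eX)$.

**Lemma 2. Selection.** *For $0<\delta\le1$ there are weights $w_e\ge0$, at most $Cn/\delta^2$ of them nonzero, such that*

$$\Big|\sum_e(w_e-1)\,|X_e|\Big|\le\delta\|X\|_1\qquad\text{for all real }X.\tag{7}$$

*Proof.* This is proved in appendix §B. ∎

For $X\succeq0$, inequality (7) is the conclusion of Batson et al. (2012). Having it for all $X$ is what makes the selection independent of the membrane.

**Lemma 3. Causal approximation.** *Suppose that $\mathcal F\subseteq\mathcal E$ satisfies*

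$$\sum_{e\in\mathcal E}|X_e|\le\delta\|X\|_1\qquad\text{for all complex }X\text{ with }X_e=0\text{ for every }e\in\mathcal F.\tag{8}$$

*Let $a_e$ be analytic functions on $\mathbb C_+$ with $|a_e|\le1$. Then there are bounded analytic functions $\tilde a_e$, $e\in\mathcal F$, with*

$$\sup_{s\in\mathbb C_+}\Big\|\sum_{e\in\mathcal E}a_e(s)B_e-\sum_{e\in\mathcal F}\tilde a_e(s)B_e\Big\|\le C\delta\log n.\tag{9}$$

*Proof.* This is proved in appendix §C. ∎

We can now state the main result.

**Theorem 1.** *Fix $\Gamma,\kappa,\mu,\mathcal P$, a reference leak $\eta_0$, and $0<\varepsilon\le1/2$. Then*

*i) there is a set $\mathcal F$ of at most $C\varepsilon^{-2}n\log^2n$ pairs such that every membrane satisfying assumption (ii) and inequality (4) has a causal model of accuracy $\varepsilon$ on $\mathcal F$;*

*ii) if the models are not required to be causal, the same holds with at most $C\varepsilon^{-2}n$ pairs;*

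*iii) in both cases $\mathcal F$ contains only pairs of nearest neighbors, and (6) holds even with $Y^0$ in place of $R(s)$.*

**Remark 1.** The set $\mathcal F$ is chosen before the membrane. Capacitances, channel densities and time constants may be changed freely within (4), and only the kernels have to be recomputed. No locations are added.

*Proof.* Let $\mathcal E$ be the set of pairs with $y_e^0>0$, and put

$$v_e=\sqrt{y_e^0}\,(Y^0)^{-1/2}b_e,\qquad a_e(s)=y_e(s)/y_e^0 .$$

By Lemma 1, $\mathcal E$ consists of nearest neighbors, $\sum_eB_e\preceq\mathbb I$ and $|a_e|\le1$. Apply Lemma 2 with $\delta/2$, and let $\mathcal F$ be the support of the weights. It depends only on $Y^0$ and $\delta$. If a complex matrix $X$ has $X_e=0$ on $\mathcal F$, then so do its real and imaginary parts. Each has trace norm at most $\|X\|_1$, so (7) gives (8).

Given coefficients $\tilde a_e(s)$ for $e\in\mathcal F$, define

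$$\tilde Y=Y-\sum_{e\in\mathcal E}y_eb_eb_e^T+\sum_{e\in\mathcal F}y_e^0\tilde a_eb_eb_e^T.$$

The first two terms together form a diagonal matrix, so $\tilde Y$ is a model on $\mathcal F$. Moreover,

$$(Y^0)^{-1/2}(\tilde Y-Y)(Y^0)^{-1/2}=\sum_{e\in\mathcal F}\tilde a_eB_e-\sum_{e\in\mathcal E}a_eB_e.\tag{10}$$

Since $R\succeq Y^0$, a bound $\varepsilon$ on the norm of (10) gives both (6) and the stronger estimate in *iii)*.

For *ii)*, take $\delta=\varepsilon$ and fix $s$. By duality, the distance from $\sum_{\mathcal E}a_e(s)B_e$ to the complex span of $\{B_e:e\in\mathcal F\}$ is the supremum of $|\sum_ea_e(s)X_e|$ over matrices with $\|X\|_1\le1$ and $X_e=0$ on $\mathcal F$. By (8), this is at most $\varepsilon$.

For *i)*, take $\delta=c\varepsilon/\log n$ and use Lemma 3. Because $a_e(\bar s)=\overline{a_e(s)}$, replacing $\tilde a_e(s)$ by $\frac12\big(\tilde a_e(s)+\overline{\tilde a_e(\bar s)}\big)$ preserves (9). Then $\tilde Y$ is analytic, is real for real $s$, and has bounded off-diagonal entries. From (10),

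$$\operatorname{Re}\tilde Y\succeq R-\varepsilon Y^0\succeq(1-\varepsilon)Y^0.\tag{11}$$

Hence $1/\tilde Y_{ii}$, $\tilde Y_{ij}/\tilde Y_{ii}$ and $\tilde Y^{-1}$ are bounded and analytic. ∎

**Corollary 1. Kernel count.** *Under assumptions (i)–(iii), accuracy $\varepsilon\le1/2$ is attained by a causal system (1) with $M\le C\varepsilon^{-2}n\log^2n$ kernels. On a tree one can also achieve, in place of (2),*

$$M\le n+\sum_q|\mathcal N_q|\,\min\big\{|\mathcal N_q|-1,\ C\varepsilon^{-2}\log^2|\mathcal N_q|\big\}.$$

*Proof.* The first statement is Theorem 1 *i)*. For the second, assign each $e\in\mathcal E$ to one set $\mathcal N_q$ that contains it. Let $L_q$ be the sum of $y^0_eb_eb_e^T$ over the pairs assigned to $\mathcal N_q$. For each $q$, either keep all these pairs, or repeat the preceding proof in dimension $|\mathcal N_q|$, using the pseudoinverse of $L_q$ in place of $(Y^0)^{-1}$. The resulting change $\Delta_q$ of the admittance satisfies

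$$|u^*\Delta_qv|\le\varepsilon\,(u^*L_qu)^{1/2}(v^*L_qv)^{1/2}.$$

Sum over $q$, and use the Cauchy–Schwarz inequality and $\sum_qL_q\preceq Y^0$. ∎

**Corollary 2. Error of the Green's function.** *A model of accuracy $\varepsilon\le1/2$ satisfies, throughout $\mathbb C_+$,*

$$|\tilde g_{ij}-g_{ij}|\le2\varepsilon\sqrt{\operatorname{Re}g_{ii}\,\operatorname{Re}g_{jj}},\qquad\|\tilde G-G\|\le2\varepsilon\|G\|.$$

*Proof.* Put $\Delta=\tilde Y-Y$ and $|u|_R^2=u^*Ru$. Then $|G\zeta|_R^2=\zeta^*(\operatorname{Re}G)\zeta$. The vector $u=(\tilde G-G)\zeta$ solves $\tilde Yu=-\Delta G\zeta$. Since $\operatorname{Re}\tilde Y\succeq(1-\varepsilon)R$, we get $(1-\varepsilon)|u|_R\le\varepsilon|G\zeta|_R$, and so $|\tilde G\zeta|_R\le2|G\zeta|_R$. For all $\zeta,\chi\in\mathbb C^n$ it follows that

$$|\chi^T(\tilde G-G)\zeta|=|(G\chi)^T\Delta\,\tilde G\zeta|\le2\varepsilon\,|G\chi|_R\,|G\zeta|_R .$$

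Both claims follow. ∎

## 3 Validation

We validate the reformulation analytically. Synaptic currents depend on the local voltage, so errors are fed back into the inputs. For conductance-based synapses this feedback does not spoil the accuracy. Write $\|V\|_0^2=\int_0^\infty V(t)^TY^0V(t)\,dt$.

**Corollary 3. Voltage-dependent inputs.** *Let each $I_i(t,V_i)$ be measurable in $t$, nonincreasing and $\ell$-Lipschitz in $V_i$, with $I_i(\cdot,0)\in L^2(0,\infty)$. Start the system at rest. Then the exact system (1) and the causal model of Theorem 1 have unique square integrable solutions $V$ and $\tilde V$, and*

$$\|\tilde V-V\|_0\le\frac{\varepsilon}{1-\varepsilon}\,\|V\|_0 .$$

This covers $I_i=\gamma_i(t)(E_i-V_i)$ for any bounded, square integrable conductances $\gamma_i\ge0$. The estimate does not depend on their size.

*Proof.* The exact system is equivalent to $V=(Y+\ell\mathbb I)^{-1}(I(V)+\ell V)$. The map $V\mapsto I(V)+\ell V$ is $\ell$-Lipschitz on $L^2$. The operator $(Y+\ell\mathbb I)^{-1}$ has norm at most $1/(\ell+\lambda_{\min}(Y^0))$. The contraction principle gives a unique solution, and by (11) the same argument applies to $\tilde Y$.

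Let $W=\tilde V-V$ and $J=I(\tilde V)-I(V)$, so that $W(t)^TJ(t)\le0$. The Laplace transforms satisfy

$$\tilde YW=J-(\tilde Y-Y)V.$$

Multiply by $W(s)^*$, take real parts, and integrate along $\operatorname{Re}s=\alpha>0$. By Plancherel's theorem, the term containing $J$ is nonpositive. Using (10) and (11) and letting $\alpha\downarrow0$ gives $(1-\varepsilon)\|W\|_0^2\le\varepsilon\|W\|_0\|V\|_0$. ∎

### Computational cost

We compare Theorem 1 with two alternatives: adding locations, and reweighting the exact couplings.

An *extended system* has the form $U=\mathsf fI+\mathsf hU$. Here $U$ consists of the $n$ voltages and finitely many auxiliary unknowns. The matrices $\mathsf f(s)$ and $\mathsf h(s)$ are real for real $s$, and $\mathbb I-\mathsf h$ is invertible. The kernels of the system are the nonzero entries of $\mathsf f$ and $\mathsf h$. Its GF matrix $\tilde G$ consists of the $n$ voltage rows of $(\mathbb I-\mathsf h)^{-1}\mathsf f$.

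**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that the following hold.*

*i) For $\varepsilon\le\varepsilon_0$ and even $n\ge\varepsilon^{-4}$, there is a passive network for which every extended system with $\|\tilde G(1)-G(1)\|\le2\varepsilon\|G(1)\|$ has at least $cn/\varepsilon^2$ kernels.*

*ii) For every $n\ge2$ there is a network satisfying assumptions (i)–(iii), with rational membrane admittances, that has the following property. If a model of accuracy $\varepsilon$ has $\tilde Y_{ij}=w_{ij}Y_{ij}$ for $i\ne j$, with constants $w_{ij}$, then at least $\binom n2-4\varepsilon n^2$ pairs have $w_{ij}\ne0$.*

By Corollary 2, part *i)* applies to all models of accuracy $\varepsilon$. Taking $\varepsilon=n^{-1/4}$ also shows that exact formulations of nearly linear size do not exist on general graphs.

*Proof.* *i)* We use a counting argument in the manner of Carlson et al. (2019). Put $k=n/2$ and $d=\lfloor10^{-5}\varepsilon^{-2}\rfloor\le\sqrt n$. Join two groups of $k$ points by $d$ perfect matchings, using wires of conductance $1/d$ without membrane. Give each point a lumped admittance $(1+s)/2$. If $A$ is the adjacency matrix of this multigraph, then

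$$Y(1)=2\mathbb I-A/d,\qquad\|Y(1)\|\le3,\qquad\|G(1)\|=1.$$

For small $\varepsilon_0$, the number of distinct multigraphs is at least

$$(k!)^d/(d!)^k\ge\big(k/(\mathrm ed)\big)^{kd}\ge n^{kd/3}.$$

Call two of them close if their $k\times k$ biadjacency matrices differ in at most $kd/20$ entries. Each is close to at most $(k^2(d+1))^{kd/20}\le n^{3kd/20}$ multigraphs. Hence we can choose at least $n^{kd/6}$ of them, no two of which are close. For any two of these, comparison with the Frobenius norm gives $\|A-A'\|\ge\sqrt{d/20}$, and so

$$\|G(1)-G'(1)\|\ge\frac{\|A-A'\|}{9d}>7\varepsilon.$$

Their approximations are therefore more than $3\varepsilon$ apart.

Suppose that each can be approximated with at most $M$ kernels. We may assume $M\le n^2$. After unused auxiliary unknowns are deleted, at most $n+2M$ unknowns remain. The positions of the kernels can thus be chosen in at most $n^{CM}$ ways.

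Fix these positions. By Cramer's rule, $\tilde g_{ij}(1)=p_{ij}/p_0$, where $p_{ij}$ and $p_0$ are polynomials of degree at most $n+2M$ in the $M$ kernel values. Consider the signs of

$$p_0\quad\text{and}\quad p_{ij}-(l\varepsilon/n)\,p_0,\qquad l\in\mathbb Z,\ |l|\le3n/\varepsilon.$$

A family of $r\ge M$ real polynomials of degree at most $D$ in $M$ variables has at most $(CDr/M)^M$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Here this is at most $n^{CM}$.

The entries of our approximations lie in $[-2,2]$. Two approximations with the same positions and signs therefore differ by at most $\varepsilon/n$ in each entry, and by at most $\varepsilon$ in norm. It follows that $n^{CM}\ge n^{kd/6}$, which proves *i)*.

*ii)* Give each input location a unit leak. Join each pair $e$ by two wires of conductance $2$ in series, with a lumped admittance $\eta_e$ between them. Choose distinct frequencies $\omega_S>0$, one for each set $S$ of pairs, and put

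$$\eta_e(s)=\sum_{S\ni e}\frac{\theta s}{s^2+\omega_S^2},\qquad\theta>0 .$$

Then $\operatorname{Re}\eta_e\ge0$, so (4) holds with $\eta_0=1$ at the inputs and $\eta_0=0$ elsewhere. Let $1_e$ be the indicator vector of $e$. Eliminating the midpoints gives

$$y_e=\frac4{4+\eta_e},\qquad Y=(2n-1)\mathbb I-\sum_ey_e1_e1_e^T,\qquad R\preceq2n\mathbb I.$$

Fix $\theta$ so small that $\operatorname{Re}y_e(\mathrm i\omega_S)\ge1/2$ whenever $e\notin S$. For $e\in S$ we have $y_e(s)\to0$ as $s\to\mathrm i\omega_S$.

By (6), $\|\tilde Y-Y\|\le2\varepsilon n$, so the off-diagonal part of $\tilde Y-Y$ has norm at most $4\varepsilon n$. Testing it on the all-ones vector gives

$$\Big|2\sum_e(1-w_e)y_e(s)\Big|\le4\varepsilon n^2.$$

Take $S=\{e:w_e\ne0\}$ and let $s\to\mathrm i\omega_S$. The limit of the left side is at least the number of pairs outside $S$. ∎

## 4 Summarizing remarks

For frequency-independent axial conductances and dissipative membranes, the SGF formalism extends in approximate form to every graph and every placement of the inputs. A causal, stable system with $O(\varepsilon^{-2}n\log^2n)$ kernels has accuracy $\varepsilon$ at all frequencies, and it retains this accuracy under conductance-based input. Its sparsity pattern depends only on the reference resistor network and on $\varepsilon$. Without causality, the optimal worst-case count is of order $n/\varepsilon^2$ in the range of Theorem 2 *i)*.

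## 5 Discussion

Theorem 2 *ii)* shows what is special about resonant membranes. They can switch off any prescribed set of couplings at some frequency, including the set that a sparsifier has retained. The kernels of Theorem 1 avoid this because a retained pair may carry signals at frequencies where its physical coupling is silent.

We have not determined whether the factor $\log^2n$ is necessary for causal models. Remark 3 shows that the loss in Lemma 3 is sharp, so removing it would require a property of $\mathcal F$ beyond (8).

On trees, the exact theorem of Wybo et al. (2015) needs no dissipativity, and it remains the natural choice when branch points may be added. Our result counts kernels. It does not bound the cost of computing them, the number of exponentials needed to fit them, or the cost of an implicit time step. Corollary 3 does not cover regenerative inputs such as NMDA or spike-generating currents.

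## A Proof of Lemma 1

**a)** Fix $s$. Choose a mesh of small width $h$ that contains $\mathcal P$ and the vertices of $\Gamma$, and let $\pi(x)$ be a mesh point nearest to $x$. In the membrane terms of $q_s$ and $q^0$, replace $V(x)v(x)$ by $V(\pi(x))v(\pi(x))$. Since $|v(x)-v(\pi(x))|\le\sqrt h\,\|v'\|_{L^2}$, the modified forms converge in norm to the original ones as $h\to0$. They are thus uniformly coercive for small $h$, and their admittance matrices converge. It suffices to prove the claim for the modified forms.

These describe finite networks. Adjacent mesh points $\alpha,\beta$ are joined by the conductance $K_{\alpha\beta}=(\int_\alpha^\beta dx/\kappa)^{-1}>0$, and the diagonal entries are

$$d_\alpha=\sum_\beta K_{\alpha\beta}+\int_{\pi^{-1}(\alpha)}\eta(x,s)\,d\mu .$$

Define $d_\alpha^0$ in the same way from $\eta_0$. Coercivity and (4) give $|d_\alpha|\ge d^0_\alpha>0$.

The restriction of $\operatorname{diag}(d^0)-K$ to the mesh points outside $\mathcal P$ is positive definite. By the Perron–Frobenius theorem, the corresponding restriction of $\operatorname{diag}(d^0)^{-1}K$ has spectral radius below one. Expanding the Schur complement in a Neumann series gives the absolutely convergent sum

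$$y_{\{i,j\}}=\sum\frac{K_{i\alpha_1}K_{\alpha_1\alpha_2}\cdots K_{\alpha_rj}}{d_{\alpha_1}\cdots d_{\alpha_r}}$$

over walks from $i$ to $j$ whose $r\ge0$ intermediate points avoid $\mathcal P$. Each term is bounded in modulus by the corresponding term of $y^0_{\{i,j\}}$. There are no such walks unless $i$ and $j$ are nearest neighbors.

**b)** By (4) and the Dirichlet principle for $q^0$,

$$\zeta^*R\zeta=\operatorname{Re}q_s(u_\zeta,\bar u_\zeta)\ge q^0(u_\zeta,\bar u_\zeta)\ge\zeta^*Y^0\zeta.$$

Coercivity gives $Y^0\succ0$.

**c)** The matrix $Y^0$ is positive definite and has nonpositive off-diagonal entries. By the same Neumann series argument, its inverse is entrywise nonnegative. Hence $\phi=(Y^0)^{-1}(1,\dots,1)^T$ has positive entries. For $e=\{i,j\}$, give $b_e$ the entry $\sqrt{\phi_j/\phi_i}$ at $i$ and the entry $-\sqrt{\phi_i/\phi_j}$ at $j$. Then $Y^0-\sum_ey^0_eb_eb_e^T$ is diagonal, with entries $(Y^0\phi)_i/\phi_i=1/\phi_i>0$. ∎

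## B Proof of Lemma 2

We prove a one-sided volume estimate, pass to a symmetric body, and iterate a partial coloring. This plan follows Reis and Rothvoss (2026). Their $\ell_1$ sparsifiers have size linear in the dimension of the underlying space, which here would be $n(n+1)/2$. To reach size linear in $n$, we combine a Gaussian comparison with a matrix small-ball estimate.

**Results used.** Below, $\xi$ is a standard Gaussian vector in $\mathbb R^m$, $K^\circ$ is the polar of $K$, and $\Omega_m$ is the volume of the Euclidean unit ball.

1. (Akbas and Sra, 2026, Theorem 1.4.) If real symmetric $n\times n$ matrices satisfy $\sum_eA_e^2\preceq\sigma^2\mathbb I$, then $\Pr(\|\sum_e\xi_eA_e\|\le4\sigma)\ge\mathrm e^{-3n}$.
2. (Slepian, 1962.) Let $Z,Z'$ be continuous centered Gaussian processes on a compact set, with equal variances. If all covariances of $Z$ are at least those of $Z'$, then $\Pr(\sup Z\le u)\ge\Pr(\sup Z'\le u)$ for every $u$.
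3. Let $K\subset\mathbb R^m$ be a convex body. If its barycenter is $0$, then $\operatorname{vol}K\operatorname{vol}K^\circ\le\Omega_m^2$ (Blaschke–Santaló). If $K=-K$, then $\operatorname{vol}K\operatorname{vol}K^\circ\ge c^m\Omega_m^2$ (Bourgain–Milman). In all cases $\operatorname{vol}(K-K)\le4^m\operatorname{vol}K$ (Rogers–Shephard). See Artstein-Avidan et al. (2015).
4. (Reis and Rothvoss, 2023.) For each $\alpha>0$ there is $C_\alpha$ with the following property. If a symmetric convex body $K$ has Gaussian measure at least $\mathrm e^{-\alpha m}$, then $C_\alpha K\cap[-1,1]^m$ contains a point with at least $m/2$ coordinates equal to $\pm1$.

**One reduction step.** Suppose that the current weights have support of size $N\ge2n$ and satisfy $\sum_ew_eB_e\preceq2\mathbb I$. Take the $m=\lceil N/2\rceil$ indices of the support with the smallest values of $w_e|v_e|^2$. Each of these values is at most $2n/m$. For these indices put $A_e=w_eB_e/2$, and let $\sigma=\sqrt{n/m}\le1$. Then

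$$\sum_eA_e\preceq\mathbb I,\qquad\sum_eA_e^2\preceq\sigma^2\mathbb I.$$

Let $T\subset\mathbb R^m$ be the convex hull of the Euclidean ball of radius $\sigma/\sqrt m$ about $0$ and the vectors $(|\operatorname{tr}A_eX|)_e$, for real $X$ with $\|X\|_1\le1$. Since $\|\sum_e\pm A_e\|\le1$ for all choices of signs, $T$ lies in the unit ball of $\ell_1^m$.

Let $t$ be the barycenter of $T$, and let $D$ be the diagonal matrix with entries $D_e=(1+m|t_e|)^{-1}$. Each entry of $Dt$ has modulus at most $1/m$. Together with the arithmetic–geometric mean inequality, this gives

$$|Dt|^2\le1/m,\qquad\det D\ge2^{-m}.$$

Consider the two processes

$$Z_X=\sum_e\xi_eD_e\,|\operatorname{tr}A_eX|,\qquad Z'_X=\sum_e\xi_eD_e\operatorname{tr}A_eX,\qquad\|X\|_1\le1.$$

They have equal variances, and the covariances of $Z$ are at least those of $Z'$. Also, $\sup Z'=\|\sum_e\xi_eD_eA_e\|$. Results 1 and 2 give

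$$\Pr(\sup Z\le4\sigma)\ge\mathrm e^{-3n}.$$

The standard Gaussian tail bounds give

$$\Pr(\langle D\xi,t\rangle<-3\sigma)\le\mathrm e^{-9n/2},\qquad\Pr(|\xi|>4\sqrt m)\le\mathrm e^{-9m/2}.$$

Hence, with probability at least $\mathrm e^{-3n}-2\mathrm e^{-9n/2}\ge\mathrm e^{-4m}$, we have both $\sup_{u\in T}\langle D\xi,u\rangle\le4\sigma$ and $\langle D\xi,t\rangle\ge-3\sigma$. On this event $D\xi\in7\sigma(T-t)^\circ$. The density of $\xi$ is at most one, so

$$\operatorname{vol}\big(7\sigma(T-t)^\circ\big)\ge2^{-m}\mathrm e^{-4m}.$$

By result 3,

$$\operatorname{vol}\big((T-T)^\circ\big)\ge\frac{c^m\Omega_m^2}{4^m\operatorname{vol}T}\ge(c/4)^m\operatorname{vol}\big((T-t)^\circ\big).$$

The symmetric body $K=\sigma(T-T)^\circ$ therefore has volume at least $c^m$. It lies in the ball of radius $\sqrt m$, so its Gaussian measure is at least $\mathrm e^{-Cm}$.

Result 4 gives $x\in CK\cap[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$. Replacing $x$ by $-x$ if necessary, at least $N/8$ coordinates equal $-1$. Replace $w_e$ by $w_e(1+x_e)$ on the chosen indices. The new weights are nonnegative, and their support has size at most $7N/8$. Since $\pm T\subseteq T-T$, the sum $\sum_ew_e|X_e|$ changes by at most

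$$2\Big|\sum_ex_e|\operatorname{tr}A_eX|\Big|\le C\sqrt{n/N}\,\|X\|_1.\tag{12}$$

**Iteration.** Start from $w_e=1$, and repeat the step as long as $N>C'n/\delta^2$. The support sizes decrease geometrically. At every stage, the errors (12) therefore add up to at most $C\delta\|X\|_1/\sqrt{C'}$. For a large absolute $C'$ this is at most $\delta\|X\|_1$, so (7) holds throughout. Taking $X=uu^T$ in (7) gives $\sum_ew_eB_e\preceq2\mathbb I$, as the next step requires. ∎

**Remark 2.** Result 1 is recent, and it saves only one logarithm. Without it, draw $N$ indices independently with probabilities $p_e\propto|v_e|^2$, and let $u_1,\dots,u_N$ be the corresponding vectors $v_e/\sqrt{p_e}$. Then $|u_l|^2\le n$ and $\mathbb E\,u_lu_l^T\preceq\mathbb I$. With independent random signs, symmetrization, the contraction principle and the matrix Bernstein inequality give, for $N\ge n\log n$,

$$\mathbb E\sup_{\|X\|_1\le1}\Big(\sum_e|X_e|-\frac1N\sum_l|u_l^TXu_l|\Big)\le\frac2N\,\mathbb E\Big\|\sum_l\pm u_lu_l^T\Big\|\le C\sqrt{\frac{n\log n}N},$$

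where $X$ is real. This yields (8), and hence Theorem 1 *i)* with $\log^3n$.

## C Proof of Lemma 3

We use the classical duality for approximation by bounded analytic functions (Garnett, 1981). Division by an outer function is a standard way of moving between Hardy spaces; see Pisier (1992) for related matrix-valued arguments.

A conformal map lets us replace $\mathbb C_+$ by the unit disc. Integrals are over the unit circle with normalized measure. We write $S_p$ for the $n\times n$ matrices with the Schatten $p$-norm, and $H_0^p$ for the functions in the Hardy space $H^p$ that vanish at $0$. Let $P_-$ retain the Fourier coefficients of index at most $0$.

**The Riesz projection.** For $q=2,4,8,\dots$ and $p=q/(q-1)$,

$$\|P_-U\|_{L^p(S_p)}\le(q+1)\,\|U\|_{L^p(S_p)}.\tag{13}$$

Bounds of this order are known (Randrianantoanina, 1998), and we recall the argument of Cotlar (1955). Let $H$ be the Fourier multiplier $-\mathrm i\operatorname{sgn}k$, and let $C_q$ be its norm on matrix trigonometric polynomials of mean zero in $L^q(S_q)$. Then $C_2=1$. Comparing Fourier coefficients gives

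$$(HU)^*HU=U^*U+H\big(U^*HU+(HU)^*U\big),$$

where the last bracket has mean zero. Hölder's inequality yields $C_{2q}\le C_q+\sqrt{1+C_q^2}\le2C_q+1$, so $C_q\le q-1$. If $U_0$ is the mean of $U$, then $P_-U=U_0+\frac12(1-\mathrm iH)(U-U_0)$. Thus $P_-$ has norm at most $q+1$ on $L^q(S_q)$, and (13) follows by duality.

Fix such a $q$ with $\log n\le q\le C\log n$.

**The dual estimate.** Put $A=\sum_{\mathcal E}a_eB_e$ and

$$\mathcal X=\{X\in L^1(S_1):X_e\in H_0^1\text{ for all }e\in\mathcal F\}.$$

We claim that

$$\Big|\int\operatorname{tr}(AX)\Big|\le C\delta\log n\int\|X\|_1\qquad\text{for all }X\in\mathcal X.\tag{14}$$

Assume that $\int\|X\|_1=1$. Let $\varphi$ be a scalar outer function with $|\varphi|^q=1+\|X\|_1$ on the circle. Then $\|\varphi\|_{H^q}\le2$ and $1/\varphi\in H^\infty$. The function $U=X/\varphi$ satisfies $\|U\|_1^p\le\|X\|_1$ pointwise, so $\|U\|_{L^p(S_p)}\le1$.

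Put $W=P_-U$. For $e\in\mathcal F$ we have $U_e\in H_0^1$, and hence $W_e=0$. By (8),

$$\sum_{e\in\mathcal E}|W_e|\le\delta\|W\|_1\qquad\text{almost everywhere.}$$

For every $e\in\mathcal E$ we have $a_e\varphi\in H^q$ and $U_e-W_e\in H_0^p$, so their product has integral zero. Therefore

$$\Big|\int\operatorname{tr}(AX)\Big|=\Big|\sum_e\int a_e\varphi W_e\Big|\le\delta\int|\varphi|\,\|W\|_1\le2\delta\,n^{1/q}\|W\|_{L^p(S_p)}.$$

Since $n^{1/q}\le\mathrm e$, inequality (13) proves (14).

**The approximating kernels.** By the Hahn–Banach theorem, the functional in (14) extends to $L^1(S_1)$ with the same bound. The extension is represented by a matrix function $\Delta$ with $\|\Delta\|\le C\delta\log n$ almost everywhere. Then $\tilde A=A-\Delta$ annihilates $\mathcal X$.

The space $\mathcal X$ contains every matrix function with entries in $H^1_0$, so the entries of $\tilde A$ belong to $H^\infty$. It also contains $\psi X$ for every scalar $\psi\in L^1$ and every constant matrix $X$ with $X_e=0$ on $\mathcal F$. Hence $\tilde A$ takes its values in the span of $\{B_e:e\in\mathcal F\}$.

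Expanding in a basis chosen from these matrices gives $\tilde A=\sum_{\mathcal F}\tilde a_eB_e$ with $\tilde a_e\in H^\infty$. The Poisson formula carries the bound on $A-\tilde A$ from the circle to the disc, which proves (9). ∎

**Remark 3.** The factor $\log n$ in Lemma 3 is sharp. Let $n=2k$ and $L=1+4\sum_{r=1}^{k-1}1/r$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Take the vectors $\mathbf e_i/\sqrt L$ for $i\le n$, together with

$$(\mathbf e_i+\mathbf e_{k+j})/\sqrt{L|i-j|},\qquad i,j\le k,\ i\ne j.$$

Then $\sum_eB_e\preceq\mathbb I$. Let $\mathcal F$ consist of the first group and the vectors with $i<j$.

If $X_e=0$ on $\mathcal F$, then $X$ has zero diagonal, and the matrix $Z_{ij}=X_{i,k+j}+X_{k+j,i}$ is lower triangular. For such matrices, Shields (1983) proved that $\sum_{i\ge j}|Z_{ij}|/(1+i-j)\le\pi\|Z\|_1$. This gives (8) with $\delta=4\pi/L$.

On the disc, put $a_{ij}(z)=z^{i-j}$ for $i>j$, and set all other coefficients to zero. Let $X(z)$ have the entries $X_{i,k+j}=z^{j-i}/k$ for $i,j\le k$, and no others. Then $X\in\mathcal X$, $\|X\|_1=1$ on the circle, and

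$$\int\operatorname{tr}(AX)=\frac1{kL}\sum_{i>j}\frac1{i-j}\longrightarrow\frac14\qquad(k\to\infty).$$

Thus every bounded analytic approximation on $\mathcal F$ has error at least $1/4-o(1)$, although $\delta=O(1/\log n)$.
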